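\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hxi}{\hat{\boldsymbol{\xi}}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bj}{{\bf j}}

\title{Learning the prior in estimation of heavy tails:\\ empirical Bayes with less than one exceedance per sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior on the bias parameter can lower the mean squared error (MSE) of extreme value index estimators (Maribe {\it et al.}, 2016), but the best prior is unknown. We ask whether it can be learned from $d$ independent samples of size $n$, each with its own distribution and its own index. The distributions lie in a known Hall--Welsh class: at tail probability $u$, their relative deviation from a Pareto tail is $O(u^\beta)$. The Hill estimator based on $k$ exceedances has bias $O((k/n)^\beta)$ and variance $O(1/k)$. We construct statistics with these same orders for real $k<1$, down to $\exp(-n^\kappa)$ for some $\kappa>0$. They yield oracle inequalities with minimax optimal remainders. In particular, for all $d\le\exp(n^\kappa)$ the average index can be estimated at the rate $(nd)^{-\beta/(1+2\beta)}$ of one homogeneous sample, whereas averages of Hill estimators stop improving at $d\approx n^{2\beta}$. Under an additional density condition and an entropy bound, one procedure attains the Bayes risk of every prior once $d$ is large enough, up to a factor $1+o(1)$ and any prescribed power of $1/n$. For priors with finite-dimensional support, polynomially many samples suffice. Finally, the smallest worst-case bias of any estimator based on one sample lies between $e^{-Cn}$ and $e^{-cn}$.
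\end{abstract}

\section{Introduction}
Our subject is the extreme value index $\xi>0$ of a Pareto-type distribution, that is, one with right tail function $\bar F(x)=x^{-1/\xi}\ell(x)$ for a slowly varying $\ell$. Given the order statistics $X_{1,n}\le\ldots\le X_{n,n}$ of an i.i.d.\ sample, the standard estimator is that of Hill (1975),
\begin{equation}
H_{k,n}=\frac1k\sum_{j=1}^k\log\frac{X_{n-j+1,n}}{X_{n-k,n}}.
\label{Hill}
\end{equation}
In the model of Hall (1982) with second-order parameter $\rho=-\beta<0$, its variance is of order $1/k$ and its bias of order $(k/n)^\beta$. Balancing the two gives an MSE of order $n^{-2\beta/(1+2\beta)}$. This is optimal when only the size of the second-order term is restricted (Hall and Welsh, 1984; Drees, 2001). For unknown $\beta$ see Carpentier and Kim (2015) and Boucheron and Thomas (2015).

Reduced-bias estimators assume a form for the second-order term and remove it. Examples are found in Feuerverger and Hall (1999), Beirlant {\it et al.} (1999) and Caeiro {\it et al.} (2005). Another is the maximum likelihood (ML) estimator in the extended Pareto distribution (EPD) of Beirlant {\it et al.} (2009). Recent work along these lines includes Henriques-Rodrigues {\it et al.} (2026) and Zhou (2026).

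Maribe {\it et al.} (2016) placed a centred normal prior on the bias parameter of the EPD; see also Beirlant {\it et al.} (2019) and Buitendag {\it et al.} (2019). To first order, their posterior mode is a weighted average of the Hill and EPD-ML estimators. The best prior variance is proportional to the squared bias of $H_{k,n}$, which is unknown, and in practice it is replaced by $(k/n)^{-2\hat\rho}$.

A prior has an objective meaning when one observes a population of tails, such as the losses of many firms or the floods of many rivers. One can then ask, with Robbins (1956), whether the Bayes estimator can be learned from the data. We ask this for the whole prior on $F$, with no parametric form for either the prior or the tails.

For a parameter that has an unbiased estimator, a solution is known. One computes that estimator from held-out observations and regresses it, across the samples, on the remaining observations (Johns, 1957; Ignatiadis {\it et al.}, 2023). For $\xi$ no such estimator exists. The Hill estimator still has a bias of order $n^{-\beta}$ at $k=1$, and this bias does not average out over $d$ samples. The pooled estimators of Chen {\it et al.} (2022) and Daouia {\it et al.} (2024) target a common index and use at least one exceedance from each sample. Merging the raw data does not help when the indices differ, because a finite mixture has the index of its heaviest component.

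We show that $k=1$ is not a barrier. One can work at a threshold which each sample exceeds only $k\ll1$ times on average, and retain the orders of bias and variance that the formulas for \eqref{Hill} suggest. The difficulty is that the probability of exceeding such a threshold is unknown and differs between samples. We correct for it to high order, using a few of the largest observations and without changing the order of the variance.

Several ideas are borrowed. Corrections by $U$-statistics whose factors are not all taken at fine resolution appear in Robins {\it et al.} (2008), and a similar truncation underlies multi-index Monte Carlo (Haji-Ali {\it et al.}, 2016). Bonhomme {\it et al.} (2024) use high-order corrections in parametric panel models. The step from our statistics to oracle inequalities is a standard aggregation argument (see Tsybakov, 2003). The lower bounds adapt the perturbation of Hall and Welsh (1984), the bias--variance viewpoint of Low (1995), and moment matching as in Lepski {\it et al.} (1999).

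Section 2 states the main results and section 3 constructs the estimators. Section 4 treats two applications. All proofs are in the Appendix.

\section{Empirical Bayes estimation of the extreme value indices}
Fix $\beta,A,\xi_+>0$, which are taken as known. Let $\cH$ be the class of continuous distribution functions on $(0,\infty)$ for which there are $\xi=\xi(F)\in(0,\xi_+]$ and $C_F>0$ such that, with $q(x)=C_Fx^{-1/\xi}$,
\begin{equation}
\left|\frac{\bar F(x)}{q(x)}-1\right|\le A\,q(x)^\beta\qquad\mbox{whenever } q(x)\le1 .
\label{class}
\end{equation}
The scale $C_F$ is unrestricted. No form, sign or limit is imposed on the second-order term.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and all statements hold for $n\ge n_0$. The numbers $c,C,n_0$ depend only on $(\beta,A,\xi_+)$ and on other constants fixed in the statement at hand. They never depend on $k$, $d$, the distributions or the prior. Put
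$$
\gamma=\min\left(\frac17,\frac\beta3\right),\qquad \kappa=\frac{\gamma}{128(1+\beta)},\qquad k_*=n^{2\beta/(1+2\beta)} .
$$
For an integer $m$, let $Z=(X_{1,n},\ldots,X_{n-m,n})$ be the sample without its $m$ largest values.

\vspace{0.2cm}
{\bf Theorem 1.} {\it For every real $k\in[\exp(-n^\kappa),k_*]$ there are an integer $m$ and a statistic $T_k$ such that, under every $F\in\cH$, one can write $T_k=\xi+b+\varepsilon$ with
\begin{equation}
E(b^2)\le C\left(\frac kn\right)^{2\beta},\qquad E\left(e^{\lambda\varepsilon}\,|\,Z\right)\le e^{C\lambda^2/k}\quad\mbox{for }|\lambda|\le ck .
\label{main}
\end{equation}
Here $m=\lceil k\rceil$ if $k\ge1$, and $m\le C\log(n/k)/\log n$ if $k<1$.

Conversely, fix $B>0$. For $k$ in the same range, any statistic whose absolute bias is at most $B(k/n)^\beta$ throughout $\cH$ has variance at least $c/k$ at the Pareto distribution with index $\xi_+$.}

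\vspace{0.2cm}
The second bound in \eqref{main} implies $E(\varepsilon|Z)=0$ and $E(\varepsilon^2|Z)\le C/k$. Thus $T_k$ is a noisy but almost unbiased measurement of $\xi$, against which any estimator computed from $Z$ can be judged. If $k$ is a fixed negative power of $n$, only a bounded number of observations is held out.

Now consider $d$ independent samples of size $n$ from arbitrary $F_1,\ldots,F_d\in\cH$, with indices $\bxi=(\xi_1,\ldots,\xi_d)$. Let ${\bf T}\in\mathbb R^d$ contain their statistics $T_k$, and let ${\bf Z}$ collect the $d$ trimmed samples. Write $\|{\bf g}\|^2=d^{-1}\sum_ig_i^2$ and
$$
\Psi_k(p)=\left(\frac kn\right)^{2\beta}+\frac p{dk}.
$$
When $1\le d/p\le\exp(n^\kappa)$, the choice $k=k_*(p/d)^{1/(1+2\beta)}$ is allowed in Theorem 1 and gives
\begin{equation}
\Psi_k(p)=2\left(\frac p{nd}\right)^{2\beta/(1+2\beta)} .
\label{opt}
\end{equation}

{\bf Theorem 2.} {\it Let $F_1,\ldots,F_d\in\cH$ and let $k$ be as in Theorem 1.

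(a) Let $V$ be a linear subspace of $\mathbb R^d$ depending measurably on ${\bf Z}$, and let $\hxi$ be the orthogonal projection of ${\bf T}$ on $V$. Then
$$
E\|\hxi-\bxi\|^2\le E\min_{{\bf g}\in V}\|{\bf g}-\bxi\|^2+C\,\Psi_k(E\dim V).
$$
(b) Let $\mathcal G$ consist of $M$ vectors in $[0,\xi_+]^d$, each a measurable function of ${\bf Z}$, and let $\hxi$ be one that is closest to ${\bf T}$. Then for $0<\eta\le1$,
$$
E\|\hxi-\bxi\|^2\le(1+\eta)\,E\min_{{\bf g}\in\mathcal G}\|{\bf g}-\bxi\|^2+C\eta^{-1}\Psi_k(\log M).
$$
(c) The order \eqref{opt} cannot be improved. For each integer $1\le p\le d$ there is a fixed set $\mathcal G$ of $2^p$ vectors, contained in a subspace of dimension $p$, such that every estimator has $E\|\hxi-\bxi\|^2\ge c\,(p/(nd))^{2\beta/(1+2\beta)}$ for some $F_1,\ldots,F_d\in\cH$ with $\bxi\in\mathcal G$.

(d) For $1\le d\le\exp(n^\kappa)$, the minimax MSE over $\cH^d$ for estimating $d^{-1}\sum_i\xi_i$ lies between two constant multiples of $(nd)^{-2\beta/(1+2\beta)}$.}

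\vspace{0.2cm}
The rate in (d) is that of $nd$ observations from a single distribution. So in this range, allowing every sample its own index, scale and bias costs only a constant factor. For $d\le n^{2\beta}$ an average of Hill estimators achieves this rate. For larger $d$ the optimal $k$ is below one and the new construction is needed.

Next let $F_1,\ldots,F_d$ be drawn independently from an unknown prior $\Pi$. A statistician who knows $\Pi$ uses the posterior mean and incurs the Bayes risk
$$
R_n(\Pi)=E\,{\rm Var}\left(\xi(F)\,|\,X_1,\ldots,X_n\right).
$$
No procedure has a smaller value of $E\|\hxi-\bxi\|^2$. To compete with this benchmark we assume that $\Pi$ is carried by a known class $\mathcal K\subset\cH$ with two properties.
\begin{itemize}
\item[(K1)] On $\{q\le1\}$, each $F\in\mathcal K$ has a density $f$ with $\big|f/|q'|-1\big|\le Aq^\beta$.
\item[(K2)] For some $B>0$ and all $0<\epsilon\le1/2$, we have $\log N(\mathcal K,\epsilon)\le\epsilon^{-B}$. Here $N(\cdot,\epsilon)$ is the covering number for the metric $\varrho(F,G)=d_{TV}(F,G)+|\xi(F)-\xi(G)|$.
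\end{itemize}
Such a class can be infinite-dimensional. For instance, take all $F\in\cH$ satisfying (K1) for which $E|\log X|$ and the total variation of the density of $\log X$ are below a given constant. Histograms with $O(\epsilon^{-2})$ bins then show that (K2) holds.

\vspace{0.2cm}
{\bf Theorem 3.} {\it Let $\mathcal K$ satisfy (K1) and (K2). Fix $L>0$ and put $L'=(L+1)(2+B+1/(2\beta))$. There is a procedure $\hxi$, not depending on the prior, such that every Borel prior $\Pi$ on $\mathcal K$ satisfies
$$
E\|\hxi-\bxi\|^2\le\left(1+n^{-\gamma/2}\right)R_n(\Pi)+Cn^{-L}
$$
whenever $d\ge n^{L'}N({\rm supp}\,\Pi,\,n^{-L-1})$.}

\vspace{0.2cm}
By (K2), the condition holds for all priors at once when $d\ge\exp(n^C)$. If the support has covering numbers $O(\epsilon^{-D})$, a power of $n$ suffices. This covers priors on a compact part of a smooth parametric family within $\mathcal K$. Up to the stated error terms, the procedure then does as well on average as any estimator designed for that family, although it is not told what the family is.

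The last result of this section shows how far bias reduction can go. It also shows that some upper bound on $d$ is needed in Theorem 2(d), and that on $\cH$ the Bayes estimator cannot be learned exactly.

\vspace{0.2cm}
{\bf Theorem 4.} {\it With the infimum over all statistics $T=T(X_1,\ldots,X_n)$ that are integrable under each $F\in\cH$,
$$
e^{-Cn}\le\inf_T\sup_{F\in\cH}|E_F(T)-\xi(F)|\le e^{-cn}.
$$
The minimax MSE over $\cH^d$ for $d^{-1}\sum_i\xi_i$ is at least $e^{-Cn}$ for every $d$, and at most $e^{-cn}$ for $d\ge e^n$. Moreover there are two finitely supported priors on $\cH$ such that, for every $d$, every procedure exceeds the Bayes risk by at least $e^{-Cn}$ under one of them.}

\section{Implementation of the estimators}
Let $k_0\in(0,1)$ be a small constant depending only on $\beta$, fixed in the Appendix. For $k\ge k_0$ we take $m=\lceil k\rceil$ and let $T_k$ be $H_{m,n}$ with each log-excess capped at $n$. For $k<k_0$ we take
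$$
m=\left\lceil\frac{2\beta}\gamma\,\frac{\log(n/k)}{\log n}\right\rceil,\qquad J=\left\lceil\log\frac mk\right\rceil,
$$
and proceed in four steps.

{\it Rescaling.} With $l=\lfloor\sqrt n\rfloor$ define
\begin{equation}
\tilde\xi=\min\left(2\xi_+,\frac{\log(X_{n-l,n}/X_{n-2l,n})}{\log2}\right),\qquad
Y_i=\frac1{\tilde\xi}\log\frac{X_{n-i+1,n}}{X_{n-m,n}},\quad i=1,\ldots,m .
\label{pilot}
\end{equation}
Since $m\le l$, the pilot $\tilde\xi$ is a function of $Z$. Given $Z$, the $Y_i$ are the ordered values of $m$ independent copies of a positive variable $Y$ which is approximately standard exponential. About $k$ of them, up to a constant factor, are expected to exceed $J$.

{\it Two sets of coordinates.} Put
$$
I_j(y)=e^j1\{y>j\},\qquad \pi_j=E(I_j(Y)|Z),\qquad s_j=\log(\pi_{j+1}/\pi_j),
$$
so that $\pi_0=1$. The local extreme value index at level $J$ is $\tilde\xi/(1-s_J)$, and this is what we shall estimate. Define $w_0=s_0$, $v_0=\pi_1-\pi_0$ and
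$$
w_j=s_j-s_{j-1},\qquad v_j=\pi_{j+1}-2\pi_j+\pi_{j-1},\qquad j=1,\ldots,J .
$$
The $w_j$ satisfy bounds that decay geometrically in $j$, but they are nonlinear in the law of $Y$. The $v_j$ need not decay, but they have the unbiased estimators $\chi_0=I_1-I_0$ and $\chi_j=I_{j+1}-2I_j+I_{j-1}$. The identity
\begin{equation}
\pi_j=\exp\Big(\sum_{i<j}(j-i)w_i\Big)
\label{pi}
\end{equation}
expresses each $v_j$ as a known power series $v_j(w)$ in $w=(w_0,\ldots,w_J)$. It equals $w_j$ plus terms of degree at least two. The target is $\tilde\xi\varphi(w)$, where $\varphi(w)=1/(1-w_0-\ldots-w_J)$.

{\it A sparse polynomial.} For $\bj=(j_1,\ldots,j_r)$ with $0\le j_1\le\ldots\le j_r\le J$, write $|\bj|=j_1+\ldots+j_r$ and $w_\bj=w_{j_1}\cdots w_{j_r}$, and define $v_\bj$ likewise. Start from $P_1(v)=1+v_0+\ldots+v_J$. For $r=2,\ldots,m$, let $\sum_\bj c_\bj w_\bj$ be the part of degree $r$ of the power series $\varphi(w)-P_{r-1}(v(w))$, and set
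\begin{equation}
P_r(v)=P_{r-1}(v)+\sum_{\bj=(j_1,\ldots,j_r):\ |\bj|\le J-16r\log J}c_\bj v_\bj .
\label{rec}
\end{equation}
The coefficients depend only on $J$. Estimating $v_\bj$ costs a variance of roughly $e^{|\bj|}$, while omitting $w_\bj$ costs a bias proportional to $e^{-\beta|\bj|}$. This is why the {\it sum} of the levels is restricted in \eqref{rec}.

{\it Unbiased estimation.} Replace each monomial $v_\bj$ of $P_m$ by the average of $\chi_{j_1}(Y_{i_1})\cdots\chi_{j_r}(Y_{i_r})$ over all $r$-tuples of distinct indices. Call the result $\hat P$, so that $E(\hat P|Z)=P_m(v)$, and set
$$
T_k=\tilde\xi\,\hat P .
$$

\section{Two theoretical case studies}
{\it Weighting the Hill and EPD-ML estimators.} In each sample, replace the $m$ largest values by $X_{n-m,n}$ and compute the two estimators at a chosen lower threshold. Let $V$ be spanned by the two resulting vectors and the constant vector. By Theorem 2(a) and \eqref{opt}, for $3\le d\le\exp(n^\kappa)$ a least squares regression of ${\bf T}$ on $V$ attains the MSE of the best linear combination up to $C(nd)^{-2\beta/(1+2\beta)}$. This is negligible against the one-sample minimax MSE as soon as $d\to\infty$. Hence the weight that Maribe {\it et al.} (2016) set through the prior variance can be learned, whether or not the EPD describes the second-order term.

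{\it An unknown family of distributions.} Suppose that the body of each distribution determines its index, as it does in the usual parametric models, but in an unknown way. We compare bodies by
$$
\|F-G\|_*=\sup_x\left|\min(F(x),\tfrac12)-\min(G(x),\tfrac12)\right|.
$$
For an integer $D\ge1$ and $B\ge1$, let $\mathcal M(D,B)$ consist of all $(F_1,\ldots,F_d)\in\cH^d$ such that
\begin{itemize}
\item $|\xi_i-\xi_j|\le B\|F_i-F_j\|_*$ for all $i,j$;
\item for each $0<h\le1$, at most $Bh^{-D}$ of the $F_i$ are pairwise more than $h$ apart in $\|\cdot\|_*$.
\end{itemize}
Take $h=\sqrt{\log(nd)/n}$ and choose a maximal set of samples whose empirical distribution functions are pairwise more than $3h$ apart in $\|\cdot\|_*$. Assign every sample to a nearest chosen one. Estimate $\xi_i$ by the average of $T_k$ over its group, with $k=n^{1-1/(2\beta)}$. This procedure uses neither $D$ nor $B$.

\vspace{0.2cm}
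{\bf Theorem 5.} {\it Fix $D$, $B$ and $\nu>0$. Let $d=\lceil n^\nu\rceil$ and $\nu_*=D/2+1/(2\beta)$. If $\nu\ge\nu_*$, the procedure above satisfies $E\|\hxi-\bxi\|^2\le C(\log n)/n$ on $\mathcal M(D,B)$. If $\nu<\nu_*$ and $B$ is large enough in terms of $(D,\beta,A,\xi_+)$, every estimator has worst-case risk at least $n^{-1+c}$ on $\mathcal M(D,B)$.}

\vspace{0.2cm}
Thus $\nu_*$ is the exact exponent at which the parametric rate, up to a logarithm, becomes available without knowledge of the family. For $\beta<1/2$, where the bias problem is most severe, the procedure uses $k<1$.

\section{Conclusion}
The bias--variance curve of the Hill estimator can be continued far below one exceedance, under a bound on the second-order term alone. In a population of independent heavy-tailed samples, this allows tail index estimators to be selected and combined at the optimal rate. Under (K1) and (K2) it also allows the Bayes estimator to be learned to any polynomial accuracy.

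The results concern orders of magnitude. The constants have not been optimized, no simulations are reported, and the search in Theorem 3 is not meant to be computationally efficient. We have not determined the exact rate for $\exp(n^\kappa)<d<e^n$. Adaptation to $\beta$, dependence between samples and the case $\rho=0$ are not treated.

\section{Appendix}
{\it Preliminaries.} Let $\theta=\log(\bar F/q)$. Choose $q_1\le1$ with $Aq_1^\beta\le1/2$, and put $u_0=q_1/3$. At the point where $q=q_1$ we have $\bar F\ge q_1/2$. So $\bar F(t)\le u_0$ implies $q(t)\le q_1$, and then $q(t)\le2\bar F(t)$. Hence \eqref{class} gives
\begin{equation}
|\theta(te^y)|\le C\bar F(t)^\beta e^{-\beta y/\xi}\qquad\mbox{for } y\ge0,\ \bar F(t)\le u_0 .
\label{theta}
\end{equation}
The variables $U_{j,n}=\bar F(X_{n-j+1,n})$ are uniform order statistics. From now on $t=X_{n-m,n}$ and $U=\bar F(t)=U_{m+1,n}$, so that $E(U^{2\beta})\le C(m/n)^{2\beta}$. Since $F$ is continuous, given $Z$ the $m$ log-excesses over $t$ form an ordered i.i.d.\ sample with survival function
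\begin{equation}
\exp\{-y/\xi+\theta(te^y)-\theta(t)\},\qquad y\ge0 .
\label{excess}
\end{equation}
With $\alpha=\tilde\xi/\xi$ and $\theta_j=\theta(te^{j\tilde\xi})$ it follows that
\begin{equation}
\log\pi_j=(1-\alpha)j+\theta_j-\theta_0,\qquad\mbox{and}\quad|\theta_j|\le CU^\beta e^{-\alpha\beta j}\ \mbox{ if }U\le u_0 .
\label{logpi}
\end{equation}
For the pilot, \eqref{theta} shows that when $U_{2l+1,n}\le u_0$,
\begin{equation}
\frac1\xi\log\frac{X_{n-l,n}}{X_{n-2l,n}}=\log\frac{U_{2l+1,n}}{U_{l+1,n}}+O(U_{2l+1,n}^\beta).
\label{pilot2}
\end{equation}

\vspace{0.3cm}
{\it Derivation of \eqref{main}.} In both cases below we choose an event $\Omega$ determined by $Z$ and set
$$
\varepsilon=1_\Omega\{T_k-E(T_k|Z)\},\qquad b=T_k-\xi-\varepsilon .
$$

First let $k\ge k_0$, so that $k\le m\le Ck$. Take $\Omega=\{U\le u_0\}$. Its complement has probability at most $e^{-cn}$, because $m\le k_*+1$, and there $|b|\le n+\xi_+$. On $\Omega$ the function \eqref{excess} equals $e^{-y/\xi}(1+O(U^\beta))$ uniformly in $y$, so $|b|\le C(U^\beta+e^{-n/\xi_+})$. Also, given $Z$, the variable $\varepsilon$ is an average of $m$ independent centred variables with uniformly exponential tails. Both bounds in \eqref{main} follow.

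Now let $k<k_0$.

{\it Step 1: sizes.} Put $\omega=n^{-\gamma}$, $C_0=2\beta/\gamma$ and $\Lambda=\log(1/k)\le n^\kappa$. Then $m\le C_0+1+C_0\Lambda/\log n$. For $k_0$ small and $n$ large we have $J\ge10$, $m\le\Lambda\le J\le2\Lambda$ and $\log J\le2\kappa\log n$. Since $32\kappa C_0\le1/2$ and $(12+32\beta)\kappa\le\gamma/4$, we may also assume that
\begin{equation}
16m\log J\le16(C_0+1)\log J+J/2\le J,\qquad J^{12+32\beta}\omega\le1/4 .
\label{sizes}
\end{equation}
This fixes $k_0$. Note also that $m/k\le e^J\le em/k\le eJ/k$.

{\it Step 2: coefficients.} For a power series $g$ in $w$, let $[g]_r$ be the sum of the absolute values of its coefficients of degree $r$. Put $K=2(J+1)^4$. By \eqref{pi}, $[\pi_j]_r\le(J+1)^{2r}/r!$ for $j\le J+1$. Hence $[v_j]_r\le4(J+1)^{2r}/r!\le K^{r-1}$ for $r\ge2$, while $[v_j]_1=1$ and $[v_j]_0=0$. Comparison with $(x/(1-Kx))^i$ shows that a product of $i$ factors satisfies
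$$
[v_{j_1}\cdots v_{j_i}]_r\le\binom{r-1}{i-1}K^{r-i}.
$$
Also $[\varphi]_r\le K^r$. Put $\Gamma_1=J+1$, and for $2\le r\le m$ let $\Gamma_r=\sum|c_\bj|$, summed over all $\bj$ of length $r$, whether or not they are kept in \eqref{rec}. Then
\begin{equation}
\Gamma_r\le K^r+\sum_{i=1}^{r-1}\binom{r-1}{i-1}K^{r-i}\Gamma_i .
\label{Gamma}
\end{equation}
We claim that $\Gamma_r\le3^{r-1}(r-1)!\,K^r$. This holds for $r=1$. If it holds below $r\ge2$, the right side of \eqref{Gamma} is at most
$$
3^{r-1}(r-1)!\,K^r\Big(\frac13+\sum_{j\ge1}\frac{3^{-j}}{j!}\Big),
$$
and the last factor is less than one. This proves the claim, and so
\begin{equation}
\Gamma_r\le(3mK)^r\le J^{6r},\qquad r\le m .
\label{coef}
\end{equation}
For $r>m$, the argument for \eqref{Gamma}, with $i\le m$ in the sum, gives
\begin{equation}
[\varphi-P_m(v(\cdot))]_r\le(1+2^{r-1})J^{6r}\le(2J^6)^r .
\label{high}
\end{equation}

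{\it Step 3: the event $\Omega$.} Let $\Omega$ be the event that $nU_{l+1,n}/l$ and $nU_{2l+1,n}/(2l)$ are both within $n^{-1/6}$ of 1. The binomial Chernoff bound gives $P(\Omega^c)\le4\exp(-cn^{1/6})$. On $\Omega$ we have $U^\beta\le Cn^{-\beta/2}$, and \eqref{pilot2} gives $|\alpha-1|\le C(n^{-1/6}+n^{-\beta/2})$. Both bounds are $o(\omega)$, and $J\omega\le1$.

By \eqref{logpi} it follows that $\pi_j\le2$ and $|\theta_j|\le CU^\beta e^{-\beta j}$ for $j\le J+1$. Furthermore $s_j=1-\alpha+\theta_{j+1}-\theta_j$, so the pilot error cancels in $w_j$ for $j\ge1$. Thus on $\Omega$, for a constant $C_1$ with $C_1U^\beta\le\omega$,
\begin{equation}
|w_0|\le\omega,\qquad|w_j|\le C_1U^\beta e^{-\beta j}\ \ (1\le j\le J),\qquad|\tilde\xi\varphi(w)-\xi|\le CU^\beta e^{-\beta J}.
\label{w}
\end{equation}
All the power series above converge absolutely at this $w$.

{\it Step 4: bias.} Each $v_\bj(w)$ equals $w_\bj$ plus terms of higher degree. So stage $r$ of \eqref{rec} cancels the kept monomials of degree $r$ and changes nothing else in degrees up to $r$. Consequently $\varphi(w)-P_m(v(w))$ consists of the omitted terms $c_\bj w_\bj$ of degrees $2,\ldots,m$, together with terms of degree above $m$.

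An omitted $\bj$ of length $r$ has $|\bj|>J-16r\log J\ge0$, by \eqref{sizes}. It therefore contains a nonzero index, and \eqref{w} gives
$$
|w_\bj|\le C_1U^\beta\omega^{r-1}e^{-\beta J}J^{16\beta r}.
$$
By \eqref{coef}, \eqref{sizes} and $r\le2(r-1)$, the omitted terms sum in absolute value to at most
$$
C_1U^\beta e^{-\beta J}\sum_{r\ge2}(J^{12+32\beta}\omega)^{r-1}\le C_1U^\beta e^{-\beta J}.
$$
By \eqref{high} and $2J^6\omega\le\omega^{1/2}\le1/2$, the terms of degree above $m$ contribute at most $\omega^{m/2}$. By the choice of $m$ this is at most $(k/n)^\beta$. Hence on $\Omega$,
$$
|b|=|\tilde\xi P_m(v)-\xi|\le C(Uk/m)^\beta+C(k/n)^\beta,
$$
and $E(b^21_\Omega)\le C(k/n)^{2\beta}$.

{\it Step 5: noise.} The linear terms of $\hat P$ telescope:
$$
\hat P=1+\frac1m\sum_{i=1}^m(I_{J+1}-I_J)(Y_i)+W,
$$
where $W$ collects the terms of degree at least two. We always have $|\chi_j|\le2e^j$. Since $\chi_j$ vanishes on $(0,j-1]$, on $\Omega$ we also have $E(\chi_j(Y)^2|Z)\le25e^j$. Using \eqref{rec}, \eqref{coef}, the independence of the copies of $Y$ and Minkowski's inequality, we obtain
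$$
|W|\le e^J\sum_{r\ge2}(2J^{-10})^r\le\frac{e^J}J\le\frac ek,\qquad
1_\Omega E(W^2|Z)^{1/2}\le e^{J/2}\sum_{r\ge2}(5J^{-2})^r\le\frac{e^{J/2}}J\le\sqrt{\frac ek}.
$$
Given $Z$, the linear term is a sum of $m$ independent variables bounded by $2e^J/m\le2e/k$. On $\Omega$ their variances add up to at most $8e^J/m\le8e/k$.

A centred variable $S$ with $|\lambda S|\le1$ satisfies $Ee^{\lambda S}\le\exp(\lambda^2ES^2)$. Apply this, after centring, to each of the $m$ summands and to $W$. Combining the linear term with $W$ by the Cauchy--Schwarz inequality, and using $\tilde\xi\le2\xi_+$, gives the second bound in \eqref{main}.

Finally $|T_k|\le Ce^J\le Cn/k$ everywhere. Since $\kappa<1/6$,
$$
E(b^21_{\Omega^c})\le C(n/k)^2\exp(-cn^{1/6})\le C(k/n)^{2\beta},
$$
which completes the first bound. \hfill$\Box$

\vspace{0.3cm}
{\it Derivation of the converse in Theorem 1.} Let $\bar F^{(0)}(x)=x^{-1/\xi_+}$ for $x\ge1$. For small $u>0$ put $\Delta=A\beta u^\beta/2$ and $x_u=u^{-\xi_+}$. Let $\bar F^{(1)}$ equal $\bar F^{(0)}$ up to $x_u$, and equal $q(x)=u(x/x_u)^{-(1+\Delta)/\xi_+}$ beyond $x_u$. For $x\le x_u$ with $q(x)\le1$,
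\begin{equation}
0\le1-\frac{\bar F^{(1)}}q=1-\Big(\frac qu\Big)^{-\Delta/(1+\Delta)}\le\Delta\log\frac qu\le\frac A2q^\beta .
\label{half}
\end{equation}
So $F^{(1)}\in\cH$. For $\Delta\le1$, direct calculation gives
\begin{equation}
\xi(F^{(0)})-\xi(F^{(1)})\ge\frac{\xi_+\Delta}2,\qquad\chi^2(F^{(1)}\|F^{(0)})=\frac{u\Delta^2}{1+2\Delta}\le u\Delta^2 .
\label{pair}
\end{equation}
Choose $u$ so that $\xi_+\Delta/2=3B(k/n)^\beta$. Then $nu\le Ck$, and $nu\Delta^2\le C$ because $k\le k_*$. The expectations of a statistic $T$ with the stated bias differ by at least $\xi_+\Delta/6$ under the two laws. By the Cauchy--Schwarz inequality,
$$
c\Delta^2\le{\rm Var}_{F^{(0)}}(T)\,\{(1+u\Delta^2)^n-1\}\le Ck\Delta^2\,{\rm Var}_{F^{(0)}}(T).
$$
This is the asserted bound. \hfill$\Box$

\vspace{0.3cm}
{\it Derivation of Theorem 2.} Write ${\bf T}=\bxi+{\bf b}+\beps$. Given ${\bf Z}$, the $\varepsilon_i$ are independent and satisfy \eqref{main}.

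(a) Let $Q$ be the projection on $V$. By orthogonality,
$$
\|Q{\bf T}-\bxi\|^2\le\|Q\bxi-\bxi\|^2+2\|{\bf b}\|^2+2\|Q\beps\|^2 .
$$
Moreover $E(\|Q\beps\|^2|{\bf Z})=d^{-1}\sum_iQ_{ii}E(\varepsilon_i^2|{\bf Z})\le C\dim V/(dk)$.

(b) Let ${\bf g}^*\in\mathcal G$ be closest to $\bxi$, let $\langle\cdot,\cdot\rangle$ be the inner product belonging to $\|\cdot\|$, and put $\eta'=\eta/16$. Define
$$
S_{\bf g}=2\langle\beps,{\bf g}-{\bf g}^*\rangle-\eta'\|{\bf g}-{\bf g}^*\|^2 .
$$
The coordinates of ${\bf g}-{\bf g}^*$ are bounded by $\xi_+$. So for $\lambda=c\eta k$ with $c$ small, \eqref{main} gives $E(e^{\lambda dS_{\bf g}}|{\bf Z})\le1$. Jensen's inequality then yields $E\max_{\bf g}S_{\bf g}\le\log M/(\lambda d)$. By the definition of $\hxi$,
\begin{eqnarray*}
\|\hxi-\bxi\|^2&\le&\|{\bf g}^*-\bxi\|^2+2\langle{\bf b}+\beps,\hxi-{\bf g}^*\rangle\\
&\le&\|{\bf g}^*-\bxi\|^2+2\eta'\|\hxi-{\bf g}^*\|^2+\|{\bf b}\|^2/\eta'+\max_{\bf g}S_{\bf g}.
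\end{eqnarray*}
Insert $\|\hxi-{\bf g}^*\|^2\le2\|\hxi-\bxi\|^2+2\|{\bf g}^*-\bxi\|^2$, take expectations, and use $(1+4\eta')/(1-4\eta')\le1+\eta$.

(c) Split the samples into $p$ nonempty groups of size at most $2d/p$. By independent fair coins, give all samples in a group the law $F^{(0)}$ or all the law $F^{(1)}$. This defines $\mathcal G$. Suppose that
\begin{equation}
\Delta\le c_1\left(\frac p{nd}\right)^{\beta/(1+2\beta)}
\label{Delta}
\end{equation}
with $c_1$ small, so that $(2nd/p)u\Delta^2\le1/2$. By \eqref{pair}, the two laws for the data of one group have $\chi^2$-divergence below 1, and hence total variation distance at most $1/2$. The other groups carry no information about its coin. So every estimator of $\xi_i$ errs by at least $\xi_+\Delta/4$ with probability at least $1/4$. The risk averaged over the coins is therefore at least $\xi_+^2\Delta^2/64$. Now take equality in \eqref{Delta}.

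(d) The average of the coordinates of ${\bf T}$ has MSE at most $C\Psi_k(1)$, and \eqref{opt} applies. The lower bound is the argument for (c) with $p=1$. \hfill$\Box$

\vspace{0.3cm}
{\it Derivation of Theorem 3.} Put $\epsilon=n^{-L-1}$ and $k=\epsilon^{1/(2\beta)}$. For large $n$ we have $\exp(-n^\kappa)\le k<k_0$, and $m$ is bounded. Let $R_n^Z(\Pi)$ be the Bayes risk when only $Z$ is observed.

We first show that trimming costs little. On the event $\Omega$ of Step 3, (K1) implies that the conditional density of $Y$ is $\alpha e^{-\alpha y}(1+O(U^\beta))$. For $0<y\le\log^2n$ this equals $e^{-y}(1+O(\omega\log^2n))$.

The full posterior mean is a function $g(Z,Y_1,\ldots,Y_m)$, which we may take to have values in $[0,\xi_+]$. Let $\bar g(Z)$ be its expectation when the $Y_i$ are replaced by an independent ordered standard exponential sample. Jensen's inequality and the comparison of densities give, for every $F\in\mathcal K$,
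$$
E_F(\bar g-\xi)^2\le(1+C\omega\log^2n)\,E_F(g-\xi)^2+\xi_+^2\left\{P(\Omega^c)+me^{-\log^2n}\right\}.
$$
Integrating over $\Pi$ we find
\begin{equation}
R^Z_n(\Pi)\le(1+C\omega\log^2n)R_n(\Pi)+Cn^{-L}.
\label{trim}
\end{equation}

To define the procedure, take a minimal $\epsilon$-net of $\mathcal K$ and put $K=\lceil dk\epsilon^{1+B}\rceil$. Consider all priors that put mass $1/K$ on each of $K$ net points, repetitions allowed. Each such prior has a posterior mean given $Z$, with values in $[0,\xi_+]$. Applying it to the $d$ trimmed samples gives a vector. Let $\mathcal G$ consist of these $M$ vectors, and select $\hxi$ as in Theorem 2(b).

Write $N=N({\rm supp}\,\Pi,\epsilon)$. The condition on $d$ says that $dk\epsilon^{1+B}\ge N/\epsilon$. Hence $N/\epsilon\le K\le2dk\epsilon^{1+B}$. By (K2), $\log M\le K\epsilon^{-B}\le2dk\epsilon$, and so $\Psi_k(\log M)\le3\epsilon$.

Partition the support of $\Pi$ into at most $N$ Borel sets, each within $2\epsilon$ of one net point, and move their masses to these points. Round the masses down to multiples of $1/K$, and put the remaining mass, at most $N/K\le\epsilon$, on any net point. This gives one of the priors above, say $\Pi'$.

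For any rule $g$ with values in $[0,\xi_+]$, the map $F\mapsto E_F(g-\xi(F))^2$ is bounded by $\xi_+^2$ and is $Cn$-Lipschitz for $\varrho$. Its integrals under $\Pi$ and $\Pi'$ thus differ by at most $Cn\epsilon$. It follows that the posterior mean for $\Pi'$ has risk at most $R_n^Z(\Pi)+Cn\epsilon$ under $\Pi$.

Apply Theorem 2(b) given $F_1,\ldots,F_d$, with $\eta=1/n$, and integrate. We obtain
$$
E\|\hxi-\bxi\|^2\le(1+1/n)R_n^Z(\Pi)+Cn\epsilon .
$$
Together with \eqref{trim} this proves the theorem. \hfill$\Box$

\vspace{0.3cm}
{\it Derivation of Theorem 4: upper bounds.} Choose an integer $K\ge2$ with $8Ke^{-\beta K/2}\le1/8$. Then choose a constant $0<\epsilon\le1/(512K)$ with $\epsilon(1+\beta)\le\beta/2$. Use \eqref{pilot} with $m=l=\lfloor\epsilon'n\rfloor$ for a small constant $\epsilon'>0$. By \eqref{logpi}, \eqref{pilot2} and the Chernoff bound, there is an event determined by $Z$, of probability at least $1-e^{-c_2n}$ with $c_2>0$, on which $|\alpha-1|\le\epsilon$ and $|\theta_j|\le\epsilon e^{-\alpha\beta j}$ for all $j\ge0$. On this event, with $z=e^{1-\alpha}$ and $a=e^{-\theta_0}$,
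\begin{equation}
|z-1|\le2\epsilon,\qquad a\le2,\qquad|\pi_j-az^j|\le4\epsilon e^{-\beta j/2}.
\label{geom}
\end{equation}

Let $\psi(x)$ be either $1$ or $\log x/(1-\log x)$. Both functions are analytic and bounded by 4 on the disc $|x-1|\le1/2$. For $r\ge0$, let $Q_r(x)$ be $x^{Kr}$ times the Taylor polynomial of degree $r$ of $x^{-Kr}\psi(x)$ at $x=1$. By Cauchy's estimate on $|x-1|=1/K$, the $i$th Taylor coefficient has modulus at most $4^{r+1}K^i$. Since $z^K\le2$, this gives
$$
|Q_r(z)-\psi(z)|\le(16K\epsilon)^{r+1}.
$$
It also shows that the coefficients of $Q_r$ in powers of $x$ have absolute sum at most $8(8K)^r$. Only the powers $x^j$ with $Kr\le j\le(K+1)r$ occur.

Let $L_r$ result from $Q_r$ on replacing each $x^j$ by $\pi_j$. By \eqref{geom},
$$
|L_r-a\psi(z)|\le2(16K\epsilon)^{r+1}+32\epsilon(8Ke^{-\beta K/2})^r\le8^{-r-1}.
$$
Also $L_0=\psi(1)$. Taking successive differences for the two choices of $\psi$, we obtain
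$$
1-a=\sum_{r\ge1}\delta_r,\qquad a(1/\alpha-1)=\sum_{r\ge1}\delta'_r,\qquad|\delta_r|,|\delta_r'|\le4^{-r}.
$$
Each $\delta_r$ and $\delta'_r$ is a known linear combination of the $\pi_j$. Replacing $\pi_j$ by $I_j(Y)$ gives a conditionally unbiased estimator of it from one observation, bounded by $C_2^r$ for some constant $C_2\ge1$.

Expanding $1/a$ as a geometric series in $1-a$ gives
$$
\frac\xi{\tilde\xi}=\frac1\alpha=1+\sum_{i\ge1}\ \sum_{r_1,\ldots,r_i\ge1}\delta'_{r_1}\delta_{r_2}\cdots\delta_{r_i}.
$$
There are $2^{s-1}$ terms with $r_1+\ldots+r_i=s$, each of modulus at most $4^{-s}$. So keeping the terms with $s\le N$ causes an error of at most $2^{-N}$. If $N\le m$, each kept product has a conditionally unbiased $U$-statistic as in section 3. Multiplying by $\tilde\xi$, we get a statistic $T$ with
$$
|T|\le C(2C_2)^N,\qquad|E_F(T)-\xi|\le C2^{-N}+C(2C_2)^Ne^{-c_2n}.
$$
Take $N=\lfloor c_3n\rfloor$ with $c_3>0$ small. Then the bias is at most $e^{-cn}$ and $T^2\le e^{n/2}$. Averaging $T$ over $d\ge e^n$ samples gives the bound on the MSE.

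{\it Lower bounds.} Let $G_0$ and $G_1$ be the Pareto laws on $[1,\infty)$ with indices $\xi_+$ and $\xi_+/2$, and let $G_*$ be uniform on $(0,1)$. Put $G_{i,\lambda}=\lambda G_i+(1-\lambda)G_*$. For this law $\bar G_{i,\lambda}=q$ on $[1,\infty)$, and both functions lie in $[\lambda,1]$ on the rest of $\{q\le1\}$. So $G_{i,\lambda}\in\cH$ for $\lambda\in[\lambda_0,1]$, where $\lambda_0<1$ is chosen with $1/\lambda_0-1\le A\lambda_0^\beta$.

Take equally spaced points $\lambda_0<\ldots<\lambda_n=1$, and let $\ell_j$ be the value at 0 of the $j$th Lagrange polynomial for these points. Then $\sum_j\ell_j=1$ and
$$
\Sigma:=\sum_j|\ell_j|\le\Big(\frac n{1-\lambda_0}\Big)^n\sum_j\frac1{j!(n-j)!}\le\Big(\frac{2e}{1-\lambda_0}\Big)^n .
$$
The measure $G_{i,\lambda}^{\otimes n}$ is a polynomial of degree $n$ in $\lambda$. Therefore
\begin{equation}
\sum_j\ell_jG_{0,\lambda_j}^{\otimes n}=G_*^{\otimes n}=\sum_j\ell_jG_{1,\lambda_j}^{\otimes n}.
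\label{match}
\end{equation}
For $i=0,1$, let $\Pi_i$ put mass $\max(\ell_j,0)/\Sigma$ on $G_{i,\lambda_j}$ and mass $\max(-\ell_j,0)/\Sigma$ on $G_{1-i,\lambda_j}$. By \eqref{match}, a sample has the same marginal law under both priors. The prior means of $\xi$, however, differ by $\xi_+/(2\Sigma)$. Hence every statistic has absolute bias at least $\xi_+/(4\Sigma)$ at some support point.

The law of $d$ samples is also the same under both priors. For the target $\xi_i$, and for the target $d^{-1}\sum_i\xi_i$, the two posterior means have expectations $\xi_+/(2\Sigma)$ apart. So they are at least that far apart in $L^2$. The excess of a risk over the Bayes risk is the squared $L^2$ distance to the posterior mean. By the triangle inequality it is at least $\xi_+^2/(16\Sigma^2)$ under one of the two priors, both for the vector $\bxi$ and for its average. \hfill$\Box$

\vspace{0.3cm}
{\it Derivation of Theorem 5.} Since $m\le n/2$, the groups depend only on ${\bf Z}$. The procedure is thus that of Theorem 2(a), with $V$ the space of vectors that are constant on groups.

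The Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990) states that an empirical distribution function is at uniform distance more than $h$ from the true one with probability at most $2e^{-2nh^2}$. So all $d$ distances are at most $h$, except with probability at most $2/(n^2d)$. When they are, the distributions of the chosen samples are pairwise more than $h$ apart, and every $F_i$ is within $5h$ of the one to which it is assigned. Hence
$$
E\dim V\le Bh^{-D}+1\le Cn^{D/2},\qquad E\min_{{\bf g}\in V}\|{\bf g}-\bxi\|^2\le Ch^2\le C\frac{\log n}n .
$$
For $\nu\ge\nu_*$ and $k=n^{1-1/(2\beta)}$ we have $\Psi_k(Cn^{D/2})\le C/n$. This proves the upper bound.

For the lower bound, fix smooth functions $\phi_1,\ldots,\phi_D$ with equal positive sup norms and disjoint compact supports in $\{0<F^{(0)}<1/4\}$. If they are small enough in $C^1$, then by \eqref{half} the functions $F^{(i)}+\sum_j\vartheta_j\phi_j$ belong to $\cH$ for $i=0,1$ and $\vartheta\in[0,1]^D$. Their $\|\cdot\|_*$-distances are a fixed multiple of $\max_j|\vartheta_j-\vartheta_j'|$, whichever tails are used.

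Now put $h=n^{-1/2+\epsilon}$ and $p=\min(d,\lfloor h^{-D}\rfloor)$. In the proof of Theorem 2(c), give the $p$ groups distinct values of $\vartheta$ from a grid of mesh $h$. This does not affect \eqref{pair}. If $\Delta\le h$ and $B$ is large enough, all $2^p$ configurations lie in $\mathcal M(D,B)$. Taking the largest such $\Delta$ that satisfies \eqref{Delta}, we find that the worst-case risk is at least
$$
c\min\left\{h^2,\left(\frac p{nd}\right)^{2\beta/(1+2\beta)}\right\}.
$$
For $\nu<\nu_*$ and $\epsilon>0$ small enough, both terms exceed $1/n$ by a positive power of $n$. \hfill$\Box$

\section*{References}
{\small
Beirlant, J., Dierckx, G., Goegebeur, Y. and Matthys, G. (1999). Tail index estimation and an exponential regression model. {\it Extremes} 2, 177--200.

Beirlant, J., Joossens, E. and Segers, J. (2009). Second-order refined peaks-over-threshold modelling for heavy-tailed distributions. {\it J. Statist. Plann. Inference} 139, 2800--2815.

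Beirlant, J., Maribe, G. and Verster, A. (2019). Using shrinkage estimators to reduce bias and MSE in estimation of heavy tails. {\it REVSTAT} 17, 91--108.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.

Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. {\it Electron. J. Stat.} 9, 2751--2792.

Buitendag, S., Beirlant, J. and de Wet, T. (2019). Ridge regression estimators for the extreme value index. {\it Extremes} 22, 271--292.

Caeiro, F., Gomes, M.I. and Pestana, D. (2005). Direct reduction of bias of the classical Hill estimator. {\it REVSTAT} 3, 113--136.

Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. {\it Statist. Sinica} 25, 1133--1144.

Chen, L., Li, D. and Zhou, C. (2022). Distributed inference for the extreme value index. {\it Biometrika} 109, 257--264.

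Daouia, A., Padoan, S.A. and Stupfler, G. (2024). Optimal weighted pooling for inference about the tail index and extreme quantiles. {\it Bernoulli} 30, 1287--1312.

Drees, H. (2001). Minimax risk bounds in extreme value theory. {\it Ann. Statist.} 29, 266--294.

Feuerverger, A. and Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. {\it Ann. Statist.} 27, 760--781.

Haji-Ali, A.-L., Nobile, F. and Tempone, R. (2016). Multi-index Monte Carlo: when sparsity meets sampling. {\it Numer. Math.} 132, 767--806.

Hall, P. (1982). On some simple estimates of an exponent of regular variation. {\it J. Roy. Statist. Soc. B} 44, 37--42.

Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\it Ann. Statist.} 12, 1079--1084.

Henriques-Rodrigues, L., Caeiro, F. and Gomes, M.I. (2026). Nonlinear reduced-bias extreme value index estimators: a comparative study. arXiv:2610.34308.

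Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. {\it Ann. Statist.} 3, 1163--1174.

Ignatiadis, N., Saha, S., Sun, D.L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. {\it J. Amer. Statist. Assoc.} 118, 987--999.

Johns, M.V. (1957). Non-parametric empirical Bayes procedures. {\it Ann. Math. Statist.} 28, 649--669.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} 113, 221--253.

Low, M.G. (1995). Bias-variance tradeoffs in functional estimation problems. {\it Ann. Statist.} 23, 824--835.

Maribe, G., Verster, A. and Beirlant, J. (2016). Reducing bias and MSE in estimation of heavy tails: a Bayesian approach. arXiv:1606.05687.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\it Ann. Probab.} 18, 1269--1283.

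Robbins, H. (1956). An empirical Bayes approach to statistics. {\it Proc. Third Berkeley Symp. Math. Statist. Probab.} 1, 157--163.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\it IMS Collections} 2, 335--421.

Tsybakov, A.B. (2003). Optimal rates of aggregation. In {\it Learning Theory and Kernel Machines}, 303--313. Springer.

Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
}
\end{document}
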